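\documentclass[10pt,aps,pra,twocolumn]{revtex4-2}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,braket,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\vac}{\emptyset}

\begin{document}
\title{Self-correcting quantum memory in open quantum Hopfield neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The open quantum Hopfield network combines classical Glauber spin flips with a uniform transverse field. It has been studied as a memory for classical patterns, whose storage the field degrades. We prove that the same network can store unknown quantum states, and that the field is what makes this possible. For every nonzero field there are couplings with which, below a positive temperature, $N$ neurons hold a number of qubits proportional to $N$, for a time exponential in $N$ and with exponentially small error. The memory runs without external control. It tolerates dephasing of any fixed strength, weak single-neuron noise of any kind, and arbitrary corruption of a constant fraction of the input. Conversely, for all couplings and temperatures, the number of qubits stored per neuron is at most a constant times the ratio of the field to the dephasing rate. The proofs treat the full Lindblad equation, without mean-field or replica approximations. The mechanism is a Zeno effect that the neurons exert on one another.
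\end{abstract}

\maketitle

\emph{Introduction---}
An associative memory restores a stored pattern from a damaged copy. In the Hopfield network \cite{Hopfield} this is done by spins that flip according to their local fields. Gardner's program \cite{Gardner} asks how much can be stored when the couplings are chosen in the best possible way. The standard open quantum version of the network, due to Rotondo \emph{et al.} \cite{Rotondo}, writes the spin flips as Lindblad jumps and adds a uniform transverse field $\Omega$. Mean-field theory is exact for networks of this type with finitely many collective variables \cite{MeanField}.

B\"odeker, Fiorelli and M\"uller \cite{BFM} extended Gardner's program to this model. Within mean-field and replica approximations they found that the capacity for classical patterns falls with $\Omega$ and vanishes beyond a critical drive. Small-scale numerics point the same way \cite{Torres}. They closed by asking which networks can store quantum-mechanical patterns and with what capacity, a question they tied to quantum error correction.

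The answers available so far change the model. If arbitrary quantum channels are allowed, exponentially many patterns can be made stationary \cite{Lewenstein,Labay}. Hamiltonians with multi-spin terms can make singlet coverings locally stable \cite{Hu}, and quantum fluctuations can stabilize classical patterns of vector spins \cite{Barney}. Self-correcting and autonomous quantum memories are also known \cite{Dennis,Pastawski,Dunnweber,BDL,Drechsler}, but they use many-qubit Hamiltonian terms or jump operators designed for a code. The Hopfield network has no such terms. Its Hamiltonian contains no interaction, its dissipator only flips single spins at classically determined rates, and its only adjustable ingredient is one real number per synapse.

Here we show that this is enough. For every $\Omega>0$, suitable couplings turn the network of Refs.~\cite{Rotondo,BFM} into a quantum memory with extensive capacity and exponential lifetime. At $\Omega=0$ no couplings can protect even one qubit from dephasing. To our knowledge, this is the first proof that a Hopfield network can protect quantum information against noise.

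\emph{The method: Gardner's program for qubits---}
Let $\cL$ be a Lindbladian on $N$ neurons that depends on couplings $J$. We say that the network \emph{stores $k$ qubits for a time $t_*$, with error $\epsilon$ and against $\delta N$ corrupted neurons}, if there are an encoding channel $\mathcal E$ and a readout channel $\mathcal R$ such that
\begin{equation}\label{eq:store}
\big\|\mathcal R\circ e^{t\cL}\circ\mathcal C\circ\mathcal E-\mathrm{id}\big\|_\diamond\le\epsilon
\end{equation}
for all $t\le t_*$ and every channel $\mathcal C$ acting on at most $\delta N$ neurons. Every encoded state of $k$ qubits is then a pattern, and $\delta$ measures the size of its basin. The readout is applied once and does not depend on $t$ or $\mathcal C$. The diamond norm ensures that superpositions of patterns, and their entanglement with other systems, are preserved.

As in Gardner's program, we optimize over the couplings. The \emph{quantum storage capacity} $\alpha_Q$ is the supremum of those $\alpha\ge0$ for which some couplings store $\lceil\alpha N\rceil$ qubits with $\epsilon\to0$ and $t_*\to\infty$ as $N\to\infty$, at $\delta=0$. Clearly $\alpha_Q\le1$.

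\emph{Open quantum Hopfield model---}
Each neuron is a spin $1/2$ with Pauli operators $X_j,Y_j,Z_j$. Its local field and jump operators are
\begin{equation}\label{eq:jumps}
h_j=\frac1{\sqrt N}\sum_{i\ne j}J_{ji}Z_i,\qquad
\Gamma_{j,\pm}=f_\pm(\beta h_j)\,\sigma_j^\pm ,
\end{equation}
where $f_\pm(u)=(1+e^{\mp2u})^{-1/2}$ and $\beta=1/T$. The case $T=0$ is defined as a limit. As in Ref.~\cite{BFM}, the couplings need not be symmetric and obey the spherical constraint $\sum_iJ_{ji}^2=N$ for each $j$. With $\cD[A]\rho=A\rho A^\dagger-\frac12\{A^\dagger A,\rho\}$, the generator is
\begin{equation}\label{eq:L}
\begin{split}
\cL=\sum_j\Big(&-i\Omega[X_j,\cdot\,]+\cD[\Gamma_{j,+}]+\cD[\Gamma_{j,-}]\\
&+\eta\,\cD[Z_j]+\mathcal N_j\Big).
\end{split}
\end{equation}
The first line is the model of Refs.~\cite{Rotondo,BFM}. The second is external noise, which the memory has to withstand. It consists of dephasing at rate $\eta\ge0$ and arbitrary single-neuron Lindbladians with $\|\mathcal N_j\|_\diamond\le\nu$, such as depolarization or stray fields. We write $\alpha_Q(T,\Omega,\eta)$ for the capacity at $\nu=0$.

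\emph{Dynamics of monitored neurons---}
A neuron whose flip rate depends on other neurons also measures them. In Ref.~\cite{BFM} this back-action appears as a damping term proportional to $\beta^2$. It is the starting point of our construction.

Call a neuron a \emph{monitor} if it has no outgoing synapses. Suppose that the field of monitor $j$ is positive on the range of a diagonal projector $Q$ and negative elsewhere. At $T=0$ its jump operators are $Q\sigma_j^+$ and $(1-Q)\sigma_j^-$. Since $\cD[1-Q]=\cD[Q]$,
\begin{equation}\label{eq:monitor}
\tr_j\sum_\pm\cD[\Gamma_{j,\pm}]\rho=\cD[Q]\tr_j\rho .
\end{equation}
This holds whatever the state of the monitor, and however strongly it is driven. A group of monitors therefore measures $Q$ rapidly, while learning nothing else. By the Zeno effect, the transverse field cannot then move the state into the range of $Q$. Forbidding configurations in this way turns the noninteracting drive into an interacting Hamiltonian. The use of Zeno constraints to generate quantum gates is well established \cite{Beige,Burgarth14,Shtanko}. Here both the constraints and their timing have to come from the network itself.

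\emph{Storage of quantum states---}
The network has three parts, which are specified in the Supplemental Material.

First, \emph{registers} hold the quantum state. A qubit is one collective excitation shared by a cell of $n$ neurons. As in blockaded atomic ensembles \cite{Lukin}, its Rabi frequency is of order $\Omega\sqrt n$, while it decays at a rate independent of $n$. Accurate gates are therefore possible at any $\Omega>0$. We obtain Hadamard and controlled sign gates from suitable lists of forbidden configurations.

Second, a \emph{clock} switches the monitors on and off. It is a ring of neurons with asymmetric couplings, of the kind known to support a rotating bump of activity \cite{Zhang}. Its neurons are also driven by $\Omega$, and are protected by monitors of their own. We prove a large-deviation bound for its motion that holds regardless of the back-action of the neurons reading it.

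Third, the \emph{gate monitors} make the registers run a constant-depth decoder of a good quantum low-density parity-check code \cite{PK,LZ,Gu}. In each round the encoded state moves to a fresh register. Used registers are reset by their own Glauber dynamics, so the dissipation of the network removes the entropy of the errors, as in Ref.~\cite{Fridge}.

The analysis expands the dynamics in faults, following Refs.~\cite{Terhal,AGP}. Two further difficulties must be handled. Cells can leave their qubit space, and the phase of the clock is a quantum variable that diffuses long before the memory fails.

\emph{Results---}
Our main result is the following.

\begin{theorem}\label{thm:main}
For every $\Omega>0$ and $\eta\ge0$ there are constants $T_0,\nu_0,\alpha,\delta,c>0$ with the following property. For all large $N$ there are couplings $J$, obeying the spherical constraint, such that for every $T\in[0,T_0]$ and all noise with $\nu\le\nu_0$, the network \eqref{eq:L} stores $\lceil\alpha N\rceil$ qubits for a time $e^{cN}$, with error $e^{-cN}$ and against $\delta N$ corrupted neurons.
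\end{theorem}

One coupling matrix thus holds $2^{\lceil\alpha N\rceil}$ orthogonal patterns and all their superpositions. During storage the noise can strike each neuron exponentially many times, so the errors are being removed by the dynamics. The number of qubits is optimal up to the value of $\alpha$.

The drive is also necessary.

\begin{theorem}\label{thm:converse}
Let $\eta>0$, $\Omega\ge0$ and $\nu=0$. For all $T$ and all couplings, a network that stores $k$ qubits for a time $t$ with error $\epsilon$ satisfies
\begin{equation}\label{eq:converse}
(1-\epsilon)\,k\le\frac{\Omega N}{\eta\ln2}+Ne^{-2\eta t}+3 .
\end{equation}
In particular $\alpha_Q\le\Omega/(\eta\ln2)$. For $\Omega=0$, the channel $e^{t\cL}$ is within diamond distance $2Ne^{-2\eta t}$ of an entanglement-breaking channel.
\end{theorem}

For any dephasing rate $\eta>0$ we conclude that
\begin{equation}
\alpha_Q(T,\Omega,\eta)>0\ \text{for some }T>0\iff\Omega>0 .
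\end{equation}
Without the drive, every qubit is lost after a time of order $\eta^{-1}\ln N$. With an arbitrarily weak drive, extensively many qubits survive for an exponential time. This does not conflict with Ref.~\cite{BFM}, which concerns the overlap with classical patterns in networks with homogeneous local fields.

\emph{Conclusions and outlook---}
The open quantum Hopfield network can perform a task that its undriven counterpart cannot perform with any couplings. Glauber dissipation and a constant uniform field suffice for autonomous quantum error correction at constant rate.

Theorem~\ref{thm:main} is an existence result. Its constants are very small, and we do not determine the value of $\alpha_Q$. The couplings are asymmetric and strongly inhomogeneous, and they are designed rather than learned. The patterns are stored in encoded form on limit cycles. It remains open whether symmetric couplings can store qubits, and whether $\alpha_Q$ stays positive at high temperature, where monitors no longer act as sharp thresholds.

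\onecolumngrid
\newpage
\begin{center}
\textbf{\large Supplemental Material}
\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

Sections~\ref{sec:gates} and \ref{sec:clock} construct the network, Sec.~\ref{sec:storage} proves Theorem~\ref{thm:main}, and Sec.~\ref{sec:weak} proves Theorem~\ref{thm:converse}. Constants $C,C',\dots$ are absolute. Constants $c>0$ may depend on $\Omega$ and $\eta$, but not on $N$, $T$ or the $\mathcal N_j$. The remaining constants are fixed in the order
\[
\varepsilon,\quad n,\quad L,\quad \gamma,\quad (a,T_0,\nu_0),\quad a_1,\quad \gamma_c ,
\]
with $\nu_0$ reduced once more in the last step. The size of the network tends to infinity afterwards.

States may be subnormalized and may include a reference system on which nothing acts. The \emph{weight} of $\rho$ outside the range of a projector $\Pi$ is $\tr(1-\Pi)\rho$. We use two elementary facts.

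(F1) Let $\Lambda$ be completely positive and trace nonincreasing. Suppose that it takes every state supported on $\Pi$ to one with weight at most $p$ outside $\Pi'$. Then it takes a state with weight $p_0$ outside $\Pi$ to one with weight at most $(\sqrt p+\sqrt{p_0})^2$ outside $\Pi'$. This is the triangle inequality for $\|[\Lambda^\dagger(1-\Pi')]^{1/2}\rho^{1/2}\|_2$.

(F2) If $M$ orthogonal projectors $\Pi_s$ sum to the identity, then $\rho\le M\sum_s\Pi_s\rho\Pi_s$.

\section{Quantum gates from monitored neurons}\label{sec:gates}

\subsection{The error-correction circuit}

We use the following result on quantum Tanner codes \cite{LZ}, which is Theorems 2.3 and 3.4 of Ref.~\cite{Gu} in the case of error-free syndromes.

\medskip
\emph{There are $\alpha_0,\delta_0>0$ and an infinite family of CSS codes, with bounded check weights and qubit degrees, such that the code of length $m$ has at least $\alpha_0m$ logical qubits and distance greater than $\delta_0m$. Given the syndrome of an $X$-type or $Z$-type error $e$ with $|e|\le\delta_0m$, a fixed number of iterations of the parallel decoder gives a correction after which the error is equivalent, modulo stabilizers, to one of weight at most $|e|/4$.}
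\medskip

The lengths are a fixed multiple of the orders of the groups $\mathrm{PSL}_2$ over the finite extensions of one finite field, so the ratio of consecutive lengths is bounded. Each iteration consists of local updates on a complex of bounded degree.

We extract the syndrome into ancillas, run the decoder reversibly, and apply the correction by controlled gates. This gives a constant-depth circuit $U$ on $O(m)$ qubits, made of Hadamard gates and the \emph{sign gates} $Z$, $CZ$, $CCZ$. For each Pauli error $e$ of weight at most $\delta_0m$ there are an ancilla state $\ket{g_e}$ and a Pauli error $e'$ such that, for all code states $\ket{\bar\psi}$,
\begin{equation}\label{eq:U}
U\big(e\ket{\bar\psi}\otimes\ket{0\cdots0}\big)=e'\ket{\bar\psi}\otimes\ket{g_e},\qquad |e'|\le|e|/2 .
\end{equation}

A \emph{register} consists of cells. It has one \emph{data cell} for each code qubit, one cell for each ancilla, and one \emph{helper} cell for each sign gate used below. We take an even number $L\ge6$ of registers $R_0,\dots,R_{L-1}$, indexed cyclically. Round $l$ has three stages:
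\begin{enumerate}
\item Prepare the data and ancilla cells of $R_l$ in the qubit state $0$.
\item Move each data qubit from $R_{l-1}$ to $R_l$ by two CNOT gates, each written with Hadamard and $CZ$ gates.
\item Apply $U$ in $R_l$.
\end{enumerate}
All helpers used in round $l$ belong to $R_l$, and each is used once. We arrange a round in $D$ layers of disjoint gates, with the preparation as the first layer. The depth $D$ is an absolute constant, and two registers have at most $C_0m$ cells in total. Set
\begin{equation}\label{eq:budget}
w=\lfloor\delta_0m/3\rfloor,\qquad q=\Big\lfloor\frac{w}{2\cdot4^D(D+4)}\Big\rfloor ,
\end{equation}
and fix an absolute $\varepsilon>0$ such that $(e^2+4C_0)\,\varepsilon m\le q/2$ for large $m$.

\subsection{Cells and their gates}

A cell has $n$ neurons, split into sets $A_0,A_1$ of sizes $n_0=\lfloor n\cos^2(\pi/8)\rfloor$ and $n-n_0$. We call an up spin an excitation, and write $\ket\vac$ for the vacuum, in which all spins are down. For $s=0,1$, let $\ket{\bar s}$ be the uniform superposition of the configurations with a single excitation, located in $A_s$. These two states span the \emph{qubit space} of the cell. Let $\ket W$ be the uniform superposition of all $n$ single excitations.

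A \emph{watcher} is the projector onto one configuration of a specified set of neurons. A configuration in its range is said to trigger it. In each layer we partition the cells into \emph{blocks} and give each block one of the following rules.
\begin{itemize}
\item \emph{Rest} (one cell): watch every configuration of the cell.
\item \emph{Idle} (one cell): watch every configuration that does not have exactly one excitation.
\item \emph{Preparation} (one cell): watch every configuration except the vacuum and the single excitations in $A_0$.
\item \emph{Hadamard} (one cell): watch every configuration with at least two excitations.
\item \emph{Sign gate} (one to three qubit cells and a helper): use the idle watchers on each qubit cell and the Hadamard watchers on the helper. For each neuron in the set $A_0$ of a qubit cell and each neuron of the helper, also watch the configuration in which both are excited.
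\end{itemize}
A qubit that is in use but takes part in no gate is idle. All other cells rest. Thus $R_l$ rests outside rounds $l$ and $l+1$.

The preparation layer lasts $\tau'=\pi/(2\Omega\sqrt{n_0})$ and every other layer lasts $\tau=\pi/(\Omega\sqrt n)\ge\tau'$. A round lasts $\tau_r=\tau'+(D-1)\tau$, and the schedule has period $P=L\tau_r$.

Each watcher will have $\gamma$ monitors, and each register neuron will have a negative local field. By Eq.~\eqref{eq:monitor}, the intended generator of a block, with its monitors traced out, is
\begin{equation}\label{eq:G}
\mathcal G=\mathcal K+\gamma\sum_{\text{watchers }Q}\cD[Q],\qquad
\mathcal K=\sum_j\big(-i\Omega[X_j,\cdot\,]+\cD[\sigma_j^-]+4\eta\,\cD[\hat n_j]\big),
\end{equation}
where $\hat n_j=(1+Z_j)/2$. An input is \emph{correct} if helpers, resting cells and cells to be prepared are in the vacuum, and all other cells are in their qubit spaces. The intended gate of the rest and idle rules is the identity.

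\begin{lemma}\label{lem:gates}
Take $n$, then $L$, then $\gamma$ sufficiently large. Let $t$ be the duration of the layer in which a block occurs or, for the rest rule, any total duration $t\le P$ of consecutive layers. Then $e^{t\mathcal G}$ is within diamond distance $\varepsilon$ of a completely positive map whose Kraus operators $K_i$ have the following properties.
\begin{enumerate}
\item[(a)] On correct inputs, each $K_i$ is a scalar multiple of the intended gate.
\item[(b)] For a sign gate, suppose that the helper is in the vacuum and a given qubit cell is in its qubit space. Then each $K_i$ leaves that cell in its qubit space, whatever the state of the other cells.
\item[(c)] For the rest rule with $t\ge P/3$, the range of each $K_i$ lies in the span of the vacuum.
\end{enumerate}
\end{lemma}

\begin{proof}
Group the configurations of the block into classes according to the set of watchers they trigger. Let $\Pi_u$ be the class projectors and $\mathcal P=\sum_u\Pi_u\cdot\Pi_u$. The operator $\sum_Q\cD[Q]$ is diagonal in the basis $\ket\sigma\!\bra{\sigma'}$. Its eigenvalue is zero within a class and at most $-1/2$ between classes. The finite-dimensional strong-coupling limit \cite{Burgarth19} therefore gives
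\[
\lim_{\gamma\to\infty}e^{t\mathcal G}=e^{t\mathcal{PKP}}\mathcal P\qquad(t>0).
\]
Only finitely many block types and durations occur, so it suffices to approximate this limit to within $\varepsilon/2$.

On the range of $\mathcal P$, the limiting generator has Hamiltonian $H_Z=\Omega\sum_{u,j}\Pi_uX_j\Pi_u$. Its jump operators are $\Pi_u\sigma_j^-\Pi_{u'}$ and $2\sqrt\eta\,\Pi_u\hat n_j\Pi_{u'}$. The total jump rate on neuron $j$ is $\kappa\hat n_j$, where $\kappa=1+4\eta$. Let $V$ be a Stinespring isometry of the limiting channel, in which the environment state $\ket0$ records that no jump occurred. We will modify $V$ by a small amount in operator norm and take the $K_i$ to be the components of the modified operator.

\emph{Rest.} Here $H_Z=0$, and excitations decay independently at rate one. The vacuum is fixed, which gives (a). For $t\ge P/3$ we replace $V$ by $\ket\vac\!\bra\vac V$. This changes $V$ by at most $(ne^{-P/3})^{1/2}$, which is small for large $L$, and gives (c).

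\emph{Correct inputs of the other rules.} These lie in the class that triggers no watcher. On this class $H_Z$ is
\begin{align*}
&0&&\text{(idle)},\\
&\Omega\sqrt{n_0}\,\big(\ket{\bar0}\!\bra\vac+\text{h.c.}\big)&&\text{(preparation)},\\
&\Omega\sqrt n\,\big(\ket W\!\bra\vac+\text{h.c.}\big)&&\text{(Hadamard)},\\
&\Omega\sqrt n\;\Pi_{A_1}\otimes\big(\ket W\!\bra\vac+\text{h.c.}\big)_{\text{helper}}&&\text{(sign gate)},
\end{align*}
where $\Pi_{A_1}$ requires the excitation of every qubit cell to lie in $A_1$. Preparation maps $\ket\vac$ to $-i\ket{\bar0}$ in time $\tau'$. In time $\tau$, the sign rule multiplies $\ket{\bar1\cdots\bar1}\ket\vac$ by $-1$ and fixes the other basis states of the correct input space. In the same time, the Hadamard rule acts on the qubit space as $1-2\ket W\!\bra W$. By the choice of $n_0$, this is minus the Hadamard gate, up to $O(1/n)$.

The class contains at most four excitations, so the no-jump evolution differs from $e^{-iH_Zt}$ by at most $2\kappa\tau$. On correct inputs, $V$ is therefore within $O(\sqrt{\kappa\tau}+1/n)$ of the intended gate tensored with $\ket0$, up to a phase. We replace it by that operator there, which gives (a).

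\emph{Other inputs of a sign gate.} Fix a qubit cell. Let $\mathcal S$ be the span of $\ket{\bar0}\ket\vac$, $\ket{\bar1}\ket\vac$ and $\ket{\bar1}\ket j$, tensored with arbitrary states of the other cells. Here the second factor is the helper, and $\ket j$ is any single excitation of it. No watcher involving the fixed cell is triggered on $\mathcal S$. The class projectors thus act on $\mathcal S$ only through the helper and the other cells, and they preserve $\mathcal S$.

A flip that leaves $\mathcal S$ changes the excitation number of the fixed cell, excites the helper while that cell is in $\ket{\bar0}$, or excites the helper twice. Each of these triggers a new watcher, so $H_Z$ preserves $\mathcal S$. Jumps on the helper and on the other cells also preserve it. Jumps on the fixed cell have total rate $\kappa$ on $\mathcal S$. Hence that cell leaves its qubit space with probability at most $\kappa\tau$.

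Now decompose the inputs with empty helper according to the set of cells that lie in their qubit spaces. On each of the at most seven summands not yet treated, compose $V$ with the projector onto the qubit spaces of those cells. This gives (b) and changes $V$ by $O(\sqrt{\kappa\tau})$. Since $\tau\to0$ as $n\to\infty$, all these changes are small for large $n$.
\end{proof}

\section{The clock and the couplings}\label{sec:clock}

\subsection{Definition of the couplings}

We specify each local field up to a positive factor, which the spherical constraint then fixes. Take $L$ large enough that $P\ge2\pi$, and set
\[
\omega=2\pi/P,\qquad\vartheta=\arctan\omega,\qquad r=\tfrac2\pi\cos\vartheta\ge0.45 .
\]
The clock has $m$ \emph{ring neurons}, with angles $\theta_j=2\pi j/m$, and $m$ \emph{bias neurons}. Its collective variable is $x=(\zeta,b)\in\mathbb C\times\mathbb R$, where
\[
\zeta=\frac1m\sum_{\text{ring}}e^{i\theta_j}Z_j,\qquad b=\frac1m\sum_{\text{bias}}Z_j .
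\]
The fields of the ring and bias neurons are, respectively,
\begin{equation}
h_j\propto\sum_{i\in\text{ring},\,i\ne j}\cos(\theta_j-\theta_i-\vartheta)Z_i,\qquad
h_j\propto\sum_{i\in\text{bias},\,i\ne j}Z_i .
\end{equation}
Each clock neuron $j$ has $\gamma_c$ \emph{private monitors}, with field $Z_j$. Each register neuron has field $-\sqrt m\,b$.

The clock will stay close to the cycle $\bar x(t)=(re^{i\omega t},1)$. Consider a layer that occupies the time interval $|t-t_0|<s_0$ modulo $P$, and a watcher of this layer for the configuration $z$ on the set $B$. We add $\gamma$ \emph{gate monitors} with field
\begin{equation}\label{eq:hmon}
h\propto\frac12\sum_{i\in B}(z_iZ_i-b)+\frac{\operatorname{Re}(e^{-i\omega t_0}\zeta)/r-b\cos\omega s_0}{2(1-\cos\omega s_0)} .
\end{equation}
The normalizing factor is at least $n^{-1/2}$ for large $m$. At $x=\bar x(t)$, the first term is minus the Hamming distance from $z$. The second lies in $(0,1/2]$ during the layer and is negative outside it. The field is therefore positive precisely when the layer is in progress and the watcher is triggered.

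The number of neurons used is at most a constant times $m$. Given $N$, we take the largest code length that fits, so that $m\ge cN$. Any spare neurons are monitors with field $-\sqrt m\,b$. This completes the definition of $J$, which does not depend on $T$ or on the $\mathcal N_j$.

\subsection{Stability of the clock}

The limiting equation of the clock is $\dot x=v(x)$, given for $b>0$ and $\zeta\neq0$ by
\begin{equation}\label{eq:ode}
\dot\zeta=-\zeta+\frac2\pi e^{i\vartheta}\frac\zeta{|\zeta|},\qquad\dot b=1-b .
\end{equation}
Let $\varphi_t$ be its flow, and let $\mathcal U$ be the $1/10$-neighborhood of the cycle. In polar coordinates, $\frac{d}{dt}|\zeta|=r-|\zeta|$ and $\frac d{dt}\arg\zeta=\omega r/|\zeta|$. The distance from the cycle thus decays exactly as $e^{-t}$. Integrating the angular equation gives, for $y\in\mathcal U$ and $t\ge0$,
\begin{equation}\label{eq:flow}
|\varphi_ty-\bar x(s+t)|\le C\,|y-\bar x(s)| .
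\end{equation}
Moreover, every trajectory in $\mathcal U$ completes a turn in a time less than $2P$.

\begin{lemma}\label{lem:clock}
For every $a_2>0$ there are $\gamma_c$ and $\nu_0,c>0$ such that the following holds for $T\le1$, $\nu\le\nu_0$ and large $m$. If $\rho$ is supported on clock configurations with $x\in Y\subset\mathcal U$, then for each $t\le3P$ the state $e^{t\cL}\rho$ has weight at most $e^{-cm}$ on configurations with $\operatorname{dist}(x,\varphi_tY)>a_2$.
\end{lemma}

\begin{proof}
By (F2) we may assume that $Y$ lies within distance $a'$ of one of its points $y$, where $a'>0$ is a constant fixed below. Put $y(t)=\varphi_ty$.

\emph{Classical drift.} Let $\sigma$ be a clock configuration and $\sigma^j$ the result of flipping neuron $j$. The flip rate is $r_j(\sigma)=(1-\sigma_j\tanh\beta h_j)/2$. Define $v_m(\sigma)=\sum_jr_j(\sigma)[x(\sigma^j)-x(\sigma)]$.

If $|x(\sigma)-y(t)|\le1/10$, then $|\zeta|\ge1/4$ and $b\ge4/5$. All but a vanishing fraction of the clock fields then diverge with $m$. Since
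\[
\frac1{2\pi}\int_0^{2\pi}e^{i\theta}\operatorname{sgn}\cos(\theta-\theta')\,d\theta=\frac2\pi e^{i\theta'},
\]
we get $v_m(\sigma)=v(x)+o(1)$, uniformly in $T\le1$. The function $v$ is Lipschitz in this region and $v_m$ is bounded everywhere. Hence $|v_m(\sigma)-v(y(t))|\le C|x-y(t)|+o(1)$ for all $\sigma$. With this constant $C$ and $0<\mu\le1/4$, define
\[
G(\sigma,t)=\mu e^{-Ct}\sqrt{a'^2+|x(\sigma)-y(t)|^2},\qquad g_j=m\,[G(\sigma^j,t)-G(\sigma,t)] .
\]
Then $|g_j|\le2\mu$. Regarding $G$ as a function of $x$, we have $\partial_tG+\nabla G\cdot v_m\le o(1)$. Taylor expansion gives
\begin{equation}\label{eq:lyap}
m\,\partial_tG+\frac12\sum_jr_j(\sigma)\,(e^{2g_j}-1)\le m\,[C'\mu^2+o(1)] .
\end{equation}

\emph{Coherences.} Trace out the private monitors. In either state of such a monitor, its jumps act on the monitored neuron as $\frac14[f_+(\beta)-f_-(\beta)]^2\cD[Z_j]$. The reduced dynamics is therefore closed. Each private monitor damps coherences of neuron $j$ at the rate $(1-\operatorname{sech}\beta)/2\ge1/6$.

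Write the reduced state as $\sum_{\sigma,\sigma'}\ket\sigma\!\bra{\sigma'}\otimes\rho_{\sigma\sigma'}$. The terms of $\cL$ belonging to neurons outside the clock form a Lindbladian whose Hamiltonian and jump operators commute with the clock operators $Z_j$. They act on each $\rho_{\sigma\sigma'}$ separately and cannot increase its trace norm. This accounts for all back-action on the clock.

For $0<\chi\le1$, let $d$ denote Hamming distance and put
\[
\mathcal W(t)=\sum_{\sigma,\sigma'}e^{mG(\sigma,t)}\,\chi^{d(\sigma,\sigma')}\,\|\rho_{\sigma\sigma'}(t)\|_1 .
\]
We bound the upper right derivative of $\mathcal W$ by the triangle inequality. Consider the contribution of clock neuron $j$, relative to the summand $(\sigma,\sigma')$, and write $r_j'=r_j(\sigma')$.

If $\sigma_j=\sigma_j'$, the Glauber term contributes
\[
\sqrt{r_jr_j'}\,e^{g_j}-\tfrac12(r_j+r_j')\le\tfrac12r_j(e^{2g_j}-1).
\]
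The drive contributes at most $3\Omega\chi$, and $\mathcal N_j$ at most $8\nu$.

If $\sigma_j\ne\sigma_j'$, the Glauber term is nonpositive, and hence at most $\frac12r_j(e^{2g_j}-1)+\frac12$. The drive and $\mathcal N_j$ contribute at most $(3\Omega+8\nu)/\chi$. The private monitors contribute at most $-\gamma_c/6$, and the external dephasing is nonpositive.

Choose $\gamma_c/6\ge\frac12+(3\Omega+8\nu_0)/\chi$. Summing over the $2m$ clock neurons and using Eq.~\eqref{eq:lyap} gives
\[
\dot{\mathcal W}\le m\,[C'\mu^2+6\Omega\chi+16\nu+o(1)]\,\mathcal W .
\]
Positivity implies $\|\rho_{\sigma\sigma'}\|_1\le(\tr\rho_{\sigma\sigma}\tr\rho_{\sigma'\sigma'})^{1/2}$. So the sum of these norms over pairs that differ on a given set of sites is at most one, and $\mathcal W(0)\le e^{2m\mu a'}(1+\chi)^{2m}$. Keeping only the diagonal terms of $\mathcal W(t)$, the weight on $|x-y(t)|>a_2$ is at most
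\[
\exp\Big(m\big[-\mu a_2e^{-3CP}+2\mu a'+2\chi+3P\big(C'\mu^2+6\Omega\chi+16\nu+o(1)\big)\big]\Big).
\]
Take $a'=a_2e^{-3CP}/8$, then $\mu$ small, and then $\chi$ and $\nu_0$ small. The exponent is then at most $-cm$.
\end{proof}

\section{Proof of quantum storage}\label{sec:storage}

\subsection{Comparison with the intended schedule}

The clock does not keep exact time, so we allow a nominal time $t$ to correspond to the real time $\lambda t$, with $\lambda$ close to one. We use two auxiliary generators of period $P$ in nominal time.

The \emph{truncated generator} $\tilde\cL(t)$ equals $\lambda\cL$, with one change. In the fields of the register neurons and gate monitors, $x$ is replaced by $\bar x(t)$ on all clock configurations with $|x-\bar x(t)|>a$.

The \emph{ideal generator} $\cL_0(t)$ agrees with $\lambda\cL$ on the terms of the clock neurons, private monitors and spare neurons. For the register neurons and gate monitors it sets $\lambda=1$, $T=0$, $\mathcal N_j=0$ and $x=\bar x(t)$. Under $\cL_0$, each block together with its currently active monitors evolves independently of everything else. Its reduced generator is given by Eq.~\eqref{eq:G}.

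\begin{lemma}\label{lem:compare}
There are $a,\nu_0>0$ and $T_0\in(0,1]$, independent of $\gamma_c$, such that for $|\lambda-1|\le a$, $\nu\le\nu_0$, $T\le T_0$ and large $m$,
\[
\tilde\cL(t)=\cL_0(t)+\sum_j\mathcal V_j(t),\qquad\sum_j\int_0^P\|\mathcal V_j(t)\|_\diamond\,dt\le\varepsilon m .
\]
The sum runs over register neurons and gate monitors. The term $\mathcal V_j$ acts only on neuron $j$, the clock and the cells that $j$ watches, of which there are at most two.
\end{lemma}

\begin{proof}
Let $\mathcal V_j$ be the difference between the two generators' terms for neuron $j$. The number of these terms is at most $m$ times a constant depending on $n,L,\gamma$. It suffices to make each integral arbitrarily small, uniformly in $m$.

Each $\mathcal V_j$ has bounded norm. For a gate monitor, we may therefore disregard short intervals around the two ends of its layer. At all other times, Eq.~\eqref{eq:hmon} at $x=\bar x(t)$ is bounded away from zero on all configurations. For small $a$, the truncated field has the same sign and is also bounded away from zero. The same holds for register neurons. The jump operators thus converge in norm to the ideal ones as $T\to0$. The remaining contributions are $O(|\lambda-1|+\nu)$.
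\end{proof}

In the next two lemmas, the evolution under $\tilde\cL$ may be interrupted once, at an arbitrary time, by a projection that acts only on the clock.

\begin{lemma}\label{lem:faults}
Let $I$ be a union of consecutive layers, of length at most $P$. Consider at most $C_0m$ blocks, which either belong to the single layer $I$ or are cells that rest throughout $I$. Let $\mathcal S$ be a subspace of these blocks and the reference. Let $\mathcal S'$ be the span of the subspaces
\[
\Big(E_F\otimes\bigotimes_{B\notin F}K_{B,i_B}\Big)\mathcal S ,
\]
where $F$ is a set of at most $q$ blocks, $E_F$ is any operator on them, and the $K_{B,i}$ are the Kraus operators of Lemma~\ref{lem:gates}. Then $\tilde\cL$ takes any state supported on $\mathcal S$ at the start of $I$ to one with weight at most $e^{-q/2}$ outside $\mathcal S'$ at its end.
\end{lemma}

\begin{proof}
Attach to each block the monitors that are active for it during $I$. Expand the propagator in a Dyson series around $\cL_0$, and call a block \emph{faulty} in a given term if some inserted $\mathcal V_j$ acts on it. Each insertion makes at most two blocks faulty.

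Trace out, at the end of $I$, everything except the cells of the blocks and the reference. In each term, a block that is not faulty then evolves by $e^{|I|\mathcal G}$. Write this channel as the map of Lemma~\ref{lem:gates} plus a remainder of norm at most $\varepsilon$. Expand the product over blocks, and declare a block faulty also when the remainder is chosen.

Give each term the factor $e^{|F|}$, where $F$ is its set of faulty blocks. By Lemma~\ref{lem:compare}, the sum of the diamond norms with these factors is at most
\[
\exp(e^2\varepsilon m)\,(1+\varepsilon+e\varepsilon)^{C_0m}\le e^{q/2}.
\]
The terms with $|F|>q$ therefore have total norm at most $e^{-q/2}$.

The input is a linear combination of operators $\ket\phi\!\bra{\phi'}\otimes Y$, with $\phi,\phi'\in\mathcal S$ and $Y$ a product operator on the remaining neurons. Each term with $|F|\le q$ maps such an operator to a linear combination of operators $\ket\xi\!\bra{\xi'}$ with $\xi,\xi'\in\mathcal S'$. These terms contribute no weight outside $\mathcal S'$.
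\end{proof}

\subsection{One period}

Fix a pure state $\ket\psi$ of the logical qubits and the reference. Let $\ket{\bar\psi}$ be its encoding in the data cells of a register. Let $\mathcal S_\psi(u)$ be the span of all vectors $E\ket{\bar\psi}$, where $E$ is an arbitrary operator on at most $u$ data cells. These operators may take cells out of their qubit spaces. Consider two conditions:
\begin{enumerate}
\item[(i)] The data cells of $R_{L-1}$ and the reference lie in $\mathcal S_\psi(w)$.
\item[(ii)] Each register $R_l$ with $0\le l<L/2$ has at most $q$ cells outside the vacuum.
\end{enumerate}

\begin{lemma}\label{lem:period}
If a state satisfies (i) and (ii) at time $0$, then under $\tilde\cL$ it satisfies them at each time $jP$, $1\le j\le6$, up to weight $e^{-cm}$.
\end{lemma}

\begin{proof}
By (F1) it suffices to treat one period. We apply Lemma~\ref{lem:faults} a bounded number of times, and combine the exceptional weights by (F1) and by the union bound for commuting projectors.

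\emph{Fresh registers.} A register $R_l$ with $l<L/2$ rests on $[0,l\tau_r]$. By (ii) and property (a), it has at most $2q$ cells outside the vacuum at the start of round $l$. A register with $l\ge L/2$ rests on $[\tau_r,l\tau_r]$, an interval of length at least $P/3$. Property (c) gives the same conclusion for it. Finally, each $R_l$ with $l<L/2$ rests on $[P/2+\tau_r,P]$, so (c) restores condition (ii) at time $P$.

\emph{The data.} Suppose that at the start of round $l$ the data of $R_{l-1}$ lie in $\mathcal S_\psi(w)$, and that $R_l$ has at most $2q$ cells outside the vacuum. Apply Lemma~\ref{lem:faults} in each of the $D$ layers, to the cells of $R_l$ and the data cells of $R_{l-1}$. By linearity we may fix the support of the input error, the initially nonempty cells of $R_l$, the faulty blocks and the Kraus operators.

During the preparation and the move, the cells form independent groups. There is one group for each code position, consisting of the old cell, the new cell and two helpers. Every other cell of $R_l$ is a group by itself. Call a group bad if it contains a faulty block or an initially nonempty cell of $R_l$. At most $(D+2)q$ groups are bad.

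A good group with no input error acts ideally, by (a). In a good group with an input error, (a) and (b) keep the new cell in its qubit space throughout. The net effect there is some qubit operator on that code position, which we expand in Pauli operators. We now disregard the old cells and the helpers used in the move. The state is a linear combination of vectors
\[
E\,\big(e\ket{\bar\psi}\otimes\ket{\bar0\cdots\bar0}\otimes\ket{\vac\cdots\vac}\big),
\]
tensored with arbitrary states of the disregarded cells. Here $e$ is a Pauli error of weight at most $w$, and $E$ acts on at most $(D+2)q$ cells.

In each layer of $U$, a block that is not faulty and is disjoint from the support of $E$ receives a correct input. By (a), it applies the intended gate. For every other block, we extend the intended gate to a unitary and absorb the deviation from it into $E$. Blocks have at most four cells, so a support of size $s$ grows to at most $4s+4q$. At the end of the round, $E$ acts on at most $4^D(D+4)q\le w/2$ cells. By Eq.~\eqref{eq:U}, the error $e$ has been replaced by one of weight at most $w/2$. The data of $R_l$ therefore lie in $\mathcal S_\psi(w)$. Induction over the $L$ rounds restores (i).
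\end{proof}

\subsection{Exponential lifetime}

We return to the true evolution $\Lambda_t=e^{t\cL}$. Let $\Pi_*$ project onto the states that satisfy (i), (ii) and $|x-\bar x(0)|\le a_1$, where $a_1$ is a small multiple of $a$. We choose $\gamma_c$ and reduce $\nu_0$ so that Lemma~\ref{lem:clock} holds with $a_2=a_1/4$.

Partition the range of $x$ into a constant number $M$ of \emph{sectors} $S$, with projectors $\Pi_S$. We take their diameters to be at most $a_1/4$, and so small that $\varphi_tS$ has diameter at most $a_1/4$ whenever $S\subset\mathcal U$ and $t\le3P$. For each $S\subset\mathcal U$, pick $y_S\in S$ and a time $\tau_S\in[P,3P]$ at which $\varphi_{\tau_S}y_S$ has $\arg\zeta=0$. For the other sectors put $\tau_S=P$. Define
\begin{equation}\label{eq:failure}
\mathcal F=\sum_S\Pi_S\,\Lambda_{\tau_S}^\dagger(1-\Pi_*)\,\Pi_S,\qquad0\le\mathcal F\le1 .
\end{equation}
Thus $\tr\mathcal F\rho$ is the probability of ending outside $\Pi_*$ if we measure the sector and then wait for the time $\tau_S$.

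\begin{lemma}\label{lem:return}
There is $\theta=e^{-cm}$ such that $\tr\mathcal F\Lambda_s(\rho)\le\theta^2$ for every state $\rho$ supported on $\Pi_*$ and every $s\in[0,3P]$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:clock} and Eq.~\eqref{eq:flow}, at each time $t\le s$ the clock is within $(C+1)a_1$ of $\bar x(t)$, up to exponentially small weight. We need only consider sectors $S$ that lie within $(C+2)a_1$ of $\bar x(s)$. Fix one, and follow the subnormalized state obtained by applying $\Pi_S$ at time $s$.

By Lemma~\ref{lem:clock} with $Y=S$, the clock remains within $C'a_1$ of $\bar x(t)$ for $s\le t\le s+\tau_S$, again up to exponentially small weight. Equation~\eqref{eq:flow} and the definition of $\tau_S$ show that $\omega(s+\tau_S)$ is within $C'a_1$ of $2\pi j$ for some $1\le j\le6$. Put $\lambda=(s+\tau_S)/(jP)$. If $a_1/a$ is small enough, then $|\lambda-1|\le a$, and at each nominal time $t\le jP$ the weight on $|x-\bar x(t)|>a$ is exponentially small.

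The generators $\lambda\cL$ and $\tilde\cL(t)$ agree on operators supported on $|x-\bar x(t)|\le a$, and their norms are $O(N)$. A state with weight $p$ outside a subspace is within trace norm $2\sqrt p$ of its compression to that subspace. Duhamel's formula thus shows that the true and truncated evolutions, both interrupted by $\Pi_S$, give final states at distance at most $e^{-cm}$. By Lemma~\ref{lem:period}, the true final state satisfies (i) and (ii) up to exponentially small weight.

It remains to check the clock condition. The distance of $\varphi_{\tau_S}y_S$ from $\bar x(0)$ equals its distance from the cycle, which is at most $(C+2)a_1e^{-P}$. This is at most $a_1/4$ if $L$ was chosen so that $P$ exceeds an absolute constant. The diameter of $\varphi_{\tau_S}S$ and the tolerance in Lemma~\ref{lem:clock} add at most $a_1/2$. Summing over the sectors completes the proof.
\end{proof}

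\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Encoding.} Place $\ket{\bar\psi}$ in the data cells of $R_{L-1}$. Set the bias neurons up, ring neuron $j$ to $\operatorname{sgn}\cos(\theta_j+(-1)^j\vartheta)$, and all other neurons down. Then $x=\bar x(0)+o(1)$. Choose $\alpha$ and $\delta$ so that $\lceil\alpha N\rceil\le\alpha_0m$ and $\delta N\le\min(q,a_1m/4)$. After any channel on $\delta N$ neurons, the state $\rho$ is supported on $\Pi_*$.

\emph{An almost invariant subspace.} Let $\Pi$ be the spectral projector of $\mathcal F$ for the interval $[0,\theta]$. It commutes with every $\Pi_S$, and $1-\Pi\le\mathcal F/\theta$. By Lemma~\ref{lem:return}, for every $s\le3P$ the channel $\Lambda_s$ takes states on $\Pi_*$ to states with weight at most $\theta$ outside $\Pi$.

Conversely, by Eq.~\eqref{eq:failure}, $\Lambda_{\tau_S}$ takes states on $\Pi\,\Pi_S$ to states with weight at most $\theta$ outside $\Pi_*$. We follow it by $\Lambda_{3P-\tau_S}$ and use (F1). This shows that $\Lambda_{3P}$ takes states on $\Pi\,\Pi_S$ to states with weight at most $4\theta$ outside $\Pi$. By (F2), it takes any state on $\Pi$ to one with weight at most $4M\theta$ outside $\Pi$.

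Write $t=s+3Pj$, with $0\le s<3P$ and $j$ a nonnegative integer. Iterating (F1), and using $\mathcal F\le\theta+(1-\Pi)$, we obtain
\begin{equation}\label{eq:final}
\tr\mathcal F\Lambda_t(\rho)\le\theta+4(j+1)^2M\theta .
\end{equation}
This is exponentially small in $m$ for all $t\le\theta^{-1/4}$.

\emph{Readout.} Measure the sector $S$, let the network run for the further time $\tau_S$, and decode the data cells of $R_{L-1}$. The code has distance greater than $2w$. The compression of an operator on $2w$ cells to their qubit spaces acts on the same $2w$ qubits. The Knill--Laflamme conditions \cite{KL} therefore hold for arbitrary operators on $w$ cells. So there is one decoding channel that returns $\ket\psi$ exactly from every state satisfying (i), for every $\psi$.

The readout does not depend on $\psi$, $t$ or the corruption. Its output has fidelity at least $1-\tr\mathcal F\Lambda_t(\rho)$ with $\ket\psi$. Since $\psi$ was an arbitrary pure state of the logical qubits and the reference, the diamond distance in Eq.~\eqref{eq:store} is at most twice the square root of the bound \eqref{eq:final}. As $m\ge cN$, the theorem follows.
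\end{proof}

\section{The limit of weak drive}\label{sec:weak}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Let $\Delta_j$ be complete dephasing of neuron $j$ in the $Z$ basis, and let $\Delta=\prod_j\Delta_j$. Then $\eta\cD[Z_j]=2\eta(\Delta_j-\mathrm{id})$. Conjugation by any $Z_i$ changes each $\Gamma_{j,\pm}$ at most by a sign, so the Glauber dissipator commutes with every $\Delta_i$.

For $\Omega=0$, the channel $e^{t\cL}$ is therefore the Glauber channel composed with $\prod_j[(1-e^{-2\eta t})\Delta_j+e^{-2\eta t}\,\mathrm{id}]$. This product is within diamond distance $2Ne^{-2\eta t}$ of the entanglement-breaking channel $\Delta$. This proves the last assertion.

For general $\Omega$ we use the relative entropy of coherence \cite{BCP},
\[
\mathcal I(\rho)=S(\rho\|\Delta\rho)=S(\Delta\rho)-S(\rho)\in[0,N\ln2],
\]
where $S$ now denotes the von Neumann entropy or the relative entropy. By continuity we may assume that $\rho$ has full rank. The derivative of $\mathcal I$ is a sum of three contributions.

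The Glauber contribution is nonpositive, by data processing. By convexity of $\mathcal I$, the dephasing contribution is at most
\[
2\eta\sum_j[\mathcal I(\Delta_j\rho)-\mathcal I(\rho)]=-2\eta\sum_jS(\rho\|\Delta_j\rho)\le-2\eta\,\mathcal I(\rho).
\]
The last inequality follows by applying the $\Delta_j$ one at a time and using data processing. The drive leaves $S(\rho)$ unchanged. With $p_\sigma=\bra\sigma\rho\ket\sigma$, it changes $S(\Delta\rho)$ at a rate of at most
\[
2\Omega\sum_j\sum_{\{\sigma,\sigma^j\}}\sqrt{p_\sigma p_{\sigma^j}}\,\Big|\ln\frac{p_\sigma}{p_{\sigma^j}}\Big|\le2\Omega N ,
\]
because $\sqrt{pp'}\,|\ln(p/p')|\le|p-p'|$. Hence every initial state satisfies
\begin{equation}\label{eq:coherence}
\mathcal I(e^{t\cL}\rho)\le\frac{\Omega N}\eta+Ne^{-2\eta t}\ln2 .
\end{equation}

Now encode a Haar-random pure state $\psi$ of $k$ qubits, and let $\rho_\psi$ be the state of the network at time $t$. Write $\chi_{\rm H}$ for the Holevo information. By data processing and the Fannes--Audenaert inequality, Eq.~\eqref{eq:store} gives
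\[
\chi_{\rm H}\{\rho_\psi\}\ge[(1-\epsilon)k-2]\ln2 .
\]
The diagonal entries of $\rho_\psi$ have the form $p_\sigma(\psi)=\bra\psi E_\sigma\ket\psi$, with positive operators $E_\sigma$ that sum to the identity. Haar averages obey $\mathbb E\,p_\sigma^2\le2(\mathbb E\,p_\sigma)^2$. Jensen's inequality then gives
\[
\chi_{\rm H}\{\Delta\rho_\psi\}\le\ln\sum_\sigma\frac{\mathbb E\,p_\sigma^2}{\mathbb E\,p_\sigma}\le\ln2 .
\]
Finally,
\[
\chi_{\rm H}\{\rho_\psi\}-\chi_{\rm H}\{\Delta\rho_\psi\}=\mathbb E\,\mathcal I(\rho_\psi)-\mathcal I(\mathbb E\rho_\psi)\le\mathbb E\,\mathcal I(\rho_\psi).
\]
Combining these three bounds with Eq.~\eqref{eq:coherence} proves Eq.~\eqref{eq:converse}.
\end{proof}

\end{document}
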